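# Generating Schemata of Resolution Proofs without Schema Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aravantinos and Peltier extract schemata of resolution proofs from closed tableaux for regular propositional schemata in conjunctive normal form. They ask whether rewrite systems without schema variables can be obtained in polynomial time. We answer this question for systems of recursive definitions whose indices stay bounded by the parameter plus the size of the system. Suppose that the tableau has size $N$ and that its exploded layers contain at most $d$ recursively defined clauses. Then a system with $O(d+1)$ arithmetic variables per rule is computable in polynomial time, and it refutes the $k$-th instance with $(N+k)^{O(d+1)}$ clauses. The number of variables and the exponent are optimal up to constant factors, and with a fixed number of variables size $2^{N^{\Omega(1)}}$ may be required. If loops are detected by equality instead of inclusion, then one variable suffices and the refutations have length linear in $k$. These last refutations use weakening, which can be avoided when the tableau is globally looping.

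---

In [4], Aravantinos and Peltier turn a closed tableau for a regular schema $\phi$, built in the calculus of [1, 2], into a rewrite system that yields a resolution refutation of each instance of $\phi$. Such explicit refutations are needed for certification and for cut-elimination by resolution. They give two algorithms, both for schemata in conjunctive normal form. The first [4, Theorem 18] accepts every closed tableau, but its rules contain variables ranging over formulæ, called $\Delta$-variables. It also unfolds a separate derivation for each looping branch, so the $k$-th refutation may have length exponential in $k$. The second [4, Theorem 28] produces *propositional* systems, which have no $\Delta$-variables. It is restricted to globally looping tableaux and comes with no complexity bound. The authors ask for a polynomial algorithm producing propositional systems from arbitrary tableaux, and conjecture that $\Delta$-variables are unavoidable in general.

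In the present work we determine the cost of removing $\Delta$-variables. Unrestricted propositional systems can simulate any computation, so we consider recursive definitions with bounded indices (Definition 5), a class that includes the output of the second algorithm of [4]. The *arity* of a system is the largest number of arithmetic variables in one of its rules. The *degree* of a tableau is the largest number of recursively defined clauses in an exploded layer. For closed tableaux of size $N$ and degree $d$, and schemata in conjunctive normal form, we prove the following.

1. A propositional system of arity $O(d+1)$, denoting resolution refutations of length $(N+k)^{O(d+1)}$, is computable in polynomial time (Theorem 12). It is obtained by a generic simulation from an explicit system of arity at most $4d+1$ that uses weakening (Theorem 11).
2. If loops are detected by equality of labels, then a polynomial algorithm yields a tail-recursive system of arity 1 whatever the degree, with refutations of length $O(N^4(k+1))$ that use weakening (Theorem 20). For globally looping tableaux no weakening is needed, so Theorem 28 of [4] holds with a polynomial bound (Theorem 21).
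3. In general, refutations of length $N^{\Omega(d)}$ are necessary, and systems of polynomial size need arity $\Omega(d)$. For each fixed arity, size $2^{N^{\Omega(1)}}$ may be necessary (Theorem 25 and Corollary 26). In this sense the conjecture of [4] is true for every fixed arity.

Later work on schematic resolution includes a complete saturation calculus [3] and richer languages of refutations [7, 8, 11]. To our knowledge it does not bound the cost of translating tableaux. Several of our tools come from proof complexity. Cai and Li [6] also expand negated clauses into tuples of literals, for single formulæ of bounded incidence treewidth. Our hard formulæ are a variant of the coloured polynomial local search principle [13]. Their analysis combines an adversary in the style of Thapen [15] with restrictions in the style of [10, 14]. An exponential advantage over resolution was already known for certain forms of DPLL with caching [5]. Here we need such an advantage inside the calculus of [4], together with its dependence on the degree.

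Sections 1 and 2 recall the logic and the tableau calculus. Section 3 treats arbitrary closed tableaux, and Section 4 those with exact loops. Section 5 contains the lower bound, and Section 6 concludes.

## 1 Propositional schemata

We use the setting of [4]. Let $\Omega$ be a finite set of propositional symbols and $\Upsilon$ a finite, totally ordered set of defined symbols. Put $s=|\Upsilon|$. Formulæ are built with $\wedge$ and $\vee$ from $\top$, $\bot$, the literals $p_\alpha,\neg p_\alpha$ ($p\in\Omega$) and the atoms $\sigma_\alpha$ ($\sigma\in\Upsilon$). A *schema* is a formula with indices in $\{0,n,n+1\}$.

Each $\sigma\in\Upsilon$ has two rules $\sigma_{i+1}\to\psi$ and $\sigma_0\to\psi'$. The indices of $\psi$ lie in $\{0,i,i+1\}$ and those of $\psi'$ are $0$. All defined symbols in $\psi$ and $\psi'$ are smaller than $\sigma$, except that $\sigma_i$ and $\sigma_0$ may occur in $\psi$. These rules form a convergent system $\mathcal R$, and $\psi{\downarrow}$ denotes the normal form of $\psi$. We write $\psi[k]$ for $\psi\{n\leftarrow k\}{\downarrow}$ and $\psi^+$ for $\psi\{n\leftarrow n+1\}$.

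Both algorithms of [4] assume that no conjunction occurs under a disjunction, even through definitions. We make the same assumption throughout, in the following form.

**Definition 1** The defined symbols are partitioned into *disjunctive* and *conjunctive* ones. A *clause schema* is a disjunction of literals, constants and disjunctive atoms. The right-hand sides for disjunctive symbols are clause schemata. The schema $\phi$ to be refuted and the right-hand sides for conjunctive symbols are conjunctions of clause schemata and conjunctive atoms. A *tail* is an atom $\tau_n$ with $\tau$ disjunctive. ◇

The *clauses of* $\psi$ are the conjuncts of $\psi{\downarrow}$ other than conjunctive atoms. A clause is identified with the set of its *members*, which are literals and tails. We drop $\bot$ from clauses and count $\top$ as a literal with complement $\bot$. The clauses of a schema, as sets, are computable in polynomial time by induction on the order of $\Upsilon$.

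For $S\subseteq\Upsilon$, let $\mathrm{next}(S)$ be the set of defined symbols occurring in the formulæ $\sigma_{n+1}{\downarrow}$, $\sigma\in S$.

**Proposition 2** *If $j\ge s$ then $\mathrm{next}^j(S)=\mathrm{next}^s(S)$.*

PROOF. Draw an edge from $\sigma$ to each element of $\mathrm{next}(\{\sigma\})$. Edges never go up in the order, so every walk with at least $s$ edges uses a self-loop. Repeating or deleting this loop changes the length by one and keeps the endpoints. ∎

Let $V_r$ be the set of conjunctive symbols in $\mathrm{next}^r(S_0)$, where $S_0$ is the set of defined symbols of $\phi{\downarrow}$. Then $V_r=V_s$ for $r\ge s$. Conjunctive atoms only occur as conjuncts, which gives:

$$\text{if } r+i=k \text{ and } \upsilon\in V_r, \text{ then every clause of } \upsilon_i \text{ is a clause of } \phi[k]. \tag{1}$$

## 2 Proof procedure

A tableau $\mathcal T$ for $\phi$ is a tree whose nodes $\alpha$ carry finite sets of schemata $\mathcal T(\alpha)$, with $\{\phi\}$ at the root. The formula $\top$ is erased from labels. A leaf not containing $\bot$ may be expanded by the following rules of [4].

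- *Normalisation* replaces a reducible defined atom by its normal form.
- *$\wedge$-Decomposition* replaces a conjunction by its two conjuncts.
- *$\vee$-Decomposition* creates two children, in which $\psi_1\vee\psi_2$ is replaced by $\psi_1$ and by $\psi_2$.
- *Closure* derives $\bot$ from two complementary literals.
- *Purity* erases a literal of index $n+1$, provided that none of the above rules applies.

A node without $\bot$ to which none of these rules applies is a *layer*. Its label consists of literals of index $0$ or $n$ and of defined atoms of index $n$. There are two more rules.

- *Loop Detection* derives $\bot$ at a node whose label includes the label of an already expanded layer.
- *Explosion* gives a layer $L$ containing $n$ the children $L\{n\leftarrow0\}$ and $L^+$, provided that no other rule applies.

The tableau is *closed* if all its leaves contain $\bot$. Its *size* $N$ is the total number of symbols in its labels and in $\mathcal R$. We assume that $|\Omega|,s\le N$. Our algorithms do not use the priority of Loop Detection over Explosion, and the tableaux of Section 5 respect it.

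**Definition 3** An *exit* of a closed tableau is a node at which Explosion or Loop Detection is applied. Cut the tableau just below every exit and discard the children created by Loop Detection. The remaining trees are the *initial segment* and, for each exploded layer $L$, a *base segment* with root label $L\{n\leftarrow0\}$ and a *step segment* with root label $L^+$.

The *target* of an exploded layer is the layer itself. The target of any other exit is the target of the earlier layer that was used to close it. The *degree* of the tableau is the largest number of tails in an exploded layer, or $0$ if there is no such layer. ◇

Thus each leaf of a segment contains $\bot$ or is an exit, and the label of an exit includes that of its target. Targets contain $n$, so base segments have no exits. If no defined symbol occurs under a disjunction, then all symbols can be declared conjunctive and the degree is $0$.

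## 3 Constructing propositional systems

### 3.1 Resolution and weakening

As in [4], resolution infers $X\vee Y$ from $p\vee X$ and $\neg p\vee Y$, with no condition on $X$ and $Y$. A *derivation* from a set $S$ of input clauses is a sequence of input clauses and resolvents of earlier clauses. It is a *refutation* if it contains $\bot$. Its *length* is its number of clauses.

A clause is *available* after a sequence $\Delta$ if it includes an input clause or a clause of $\Delta$, or if it is a tautology (it contains $\top$ or a complementary pair). In a *weak derivation*, each clause is available after the preceding ones or includes a resolvent of two of them. Weakening is also admitted in the schematic refutations of [8].

These notions make sense with $n$ uninstantiated: tails are then additional atoms, which are never used as pivots. Both kinds of derivation are preserved when $n$ is instantiated and the tails are normalised. The next fact is standard.

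**Proposition 4** *A weak derivation can be turned in polynomial time into a derivation that is no longer, uses no new pivot, and contains a subclause of each of its non-tautological clauses.*

PROOF. We assign a substitute to each non-tautological clause $C$ in turn. If $C$ includes an input clause or an earlier clause, take that input clause or the substitute of that earlier clause. Otherwise $C\supseteq X\vee Y$ for earlier clauses $p\vee X$ and $\neg p\vee Y$, neither of which is included in $C$. Then $p,\neg p\notin C$, so neither premise is a tautology. If the substitute of a premise lacks its pivot literal, it is included in $C$ and we take it. If not, we resolve the two substitutes. ∎

### 3.2 Rewrite systems denoting refutations

The expressions of [4] are built from schemata with $\vee$, $\wedge$, concatenation "$\cdot$" and $\Delta$-symbols $\delta_\alpha$ or $\delta_\alpha(\Gamma)$. A rewrite system is *propositional* if all its variables are arithmetic. We write $\delta_{\alpha_1,\dots,\alpha_r}$ for $\delta_{\alpha_1}(\iota_{\alpha_2}\cdots\iota_{\alpha_r})$, where $\iota$ is a symbol without rules. The size $|\mathfrak S|$ of a system counts numerals in unary.

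**Definition 5** A *refutation system* for $\phi$ is a propositional system $\mathfrak S$ whose left-hand sides are headed by $\Delta$-symbols, with a symbol $\rho$ such that for every $k$:

1. all reductions of $\rho_k$ by $\mathfrak S\cup\mathcal R$ end in the same normal form, which is a refutation of $\phi[k]$;
2. in these reductions, the variables of $\mathfrak S$ take values at most $k+|\mathfrak S|$.

*Weak refutation systems* are defined in the same way with weak refutations. The *arity* of $\mathfrak S$ is the largest number of variables in a rule. ◇

Without the restrictions on left-hand sides and on values, a system could simulate a Turing machine that searches for a refutation, and its size would say nothing about the tableau. The second algorithm of [4] produces systems of arity 1 that meet both restrictions.

### 3.3 From segments to derivations

Inside a segment we use the usual translation of tableaux into resolution, which also underlies [4]. Our two algorithms differ in how they connect segments, so the expression $E(\alpha,X)$ used at an exit is left as a parameter.

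**Definition 6** For a node $\alpha$ of a segment and a clause $X$, the expression $\Sigma(\alpha,X)$ is:

- $X$, if $\bot\in\mathcal T(\alpha)$;
- $(l\vee X)\cdot(\neg l\vee X)\cdot X$, if Closure is applied to $l,\neg l$;
- $\Sigma(\beta,X)$, if Normalisation, $\wedge$-Decomposition or Purity yields the child $\beta$;
- $\Sigma(\beta_1,\psi_2\vee X)\cdot\Sigma(\beta_2,X)$, if $\psi_1\vee\psi_2$ is decomposed into the children $\beta_1,\beta_2$;
- $E(\alpha,X)$, if $\alpha$ is an exit. ◇

In the next lemma schemata are read through their normal forms, with $n$ either fixed or uninstantiated. We say that $\Gamma$ *proves* $X$ after $\Delta$ if $\Delta\cdot\Gamma$ is a weak derivation and $\Gamma$ contains $X$. We say that $X$ *supports* $\alpha$ if $\psi\vee X$ is available for every clause schema $\psi\in\mathcal T(\alpha)$, and the clauses of all other formulæ of $\mathcal T(\alpha)$ are input clauses.

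**Lemma 7** *Let $X$ support $\alpha$ after a weak derivation $\Delta$. Assume that, after any weak derivation extending $\Delta$, the expression $E(\beta,Y)$ proves $Y$ whenever $Y\supseteq X$ supports an exit $\beta$ of the segment. Then $\Sigma(\alpha,X)$ proves $X$ after $\Delta$.*

PROOF. We use induction from the leaves. The cases of $\bot$, Closure and exits follow from the hypotheses. Normalisation, $\wedge$-Decomposition and Purity preserve support. For $\vee$-Decomposition, $\psi_1\vee\psi_2\vee X$ is available, so $\psi_2\vee X$ supports $\beta_1$. The first factor therefore proves $\psi_2\vee X$. After it, $X$ supports $\beta_2$, and the second factor proves $X$. ∎

### 3.4 From closed tableaux to refutation systems

Let $L$ be an exploded layer, and let $\psi_1,\dots,\psi_e$ be its literals and tails. A *blocking clause of $L$ at $i$* is a clause $\neg w_1\vee\dots\vee\neg w_e$ with $w_j\in\psi_j[i]$ for all $j$. We derive these clauses for $i=0,1,\dots,k$, so that all exits with the same target can share them.

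To enumerate blocking clauses we use loops. Let $\psi$ be a literal or a disjunctive atom, whose literals are listed as $w_1,\dots,w_t$, possibly with repetitions. Then $\bigodot_{(w,R)\in\psi}\Gamma$ denotes the concatenation, for $j=1,\dots,t$, of the instances of $\Gamma$ with $w=w_j$ and $R=w_{j+1}\vee\dots\vee w_t$. In this subsection an empty concatenation stands for the tautology $\top$.

A loop over a literal is just one instance of its body. Loops over disjunctive atoms are implemented as follows. For each set $S=\mathrm{next}^j(\{\tau\})$ with $\tau$ disjunctive and $j\le s$, let $A^0(S)$ list the distinct literals of the clauses $\sigma_0{\downarrow}$, $\sigma\in S$. Let $A^1(S)$ list those of the clauses $\sigma_{x+1}{\downarrow}$. Give all positions in all these lists distinct consecutive numbers. If position $c$ holds the literal $l$, add the rules
$$\mathrm{neg}_{c,x}\to\neg l,\qquad \mathrm{rest}_{c,x}\to R_c.$$
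Here $R_c$ is the disjunction of the literals following $l$ in its list and, for a list $A^1(S)$, of the atoms $\sigma_x$ with $\sigma\in\mathrm{next}(S)$.

A loop over $\tau_\alpha$ with body $\Gamma$, in the scope of variables $\bar y$, is replaced by $\lambda^{\{\tau\}}_{\alpha,\bar y}$. Its symbols $\lambda^S$ and $\eta$ are fresh and have the rules
$$\begin{aligned}
\lambda^S_{0,\bar y}&\to\eta_{c_1,0,\bar y}\cdots\eta_{c_p,0,\bar y},\\
\lambda^S_{x+1,\bar y}&\to\eta_{c'_1,x,\bar y}\cdots\eta_{c'_q,x,\bar y}\cdot\lambda^{\mathrm{next}(S)}_{x,\bar y},\\
\eta_{z,x,\bar y}&\to\Gamma\{\neg w\leftarrow\mathrm{neg}_{z,x},\ R\leftarrow\mathrm{rest}_{z,x}\},
\end{aligned}$$
where the $c_j$ and $c'_j$ are the positions of $A^0(S)$ and $A^1(S)$. Our bodies use $w$ only through $\neg w$. Each level of nesting adds two variables. Each list has at most $6N+1$ entries, so a loop over $\tau_i$ with $i\le k$ has at most $M=7N(k+1)$ iterations.

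**Definition 8** For $L$ as above, put $U^L_{e+1}(Y)=Y$ and
$$U^L_j(Y)=(\psi_j\vee Y)\cdot\bigodot_{(w,R)\in\psi_j}\big(U^L_{j+1}(Y\vee\neg w)\cdot(R\vee Y)\big).$$
For an exit $\alpha$ with target $L$, take $E(\alpha,X)=U^L_1(X)$. If $\beta$ is the root of the step segment of $L$, put
$$P^1(L)=\bigodot_{(w_1,R_1)\in\psi_1^+}\cdots\bigodot_{(w_e,R_e)\in\psi_e^+}\Sigma(\beta,\neg w_1\vee\dots\vee\neg w_e).$$
Define $P^0(L)$ in the same way from the base segment and the $\psi_j\{n\leftarrow0\}$.

Call $L$ *$r$-admissible* if its conjunctive symbols belong to $V_r$. Let $P^0_r$ and $P^1_r$ be the concatenations of the $P^0(L)$ and of the $P^1(L)$ over all $r$-admissible $L$. The system $\mathfrak S(\mathcal T)$ consists of the rules for the loops and, for $r\le s$,
$$\rho_n\to\gamma^0_n\cdot\Sigma(\mathrm{root},\bot),\qquad \gamma^r_0\to P^0_r,\qquad \gamma^r_{n+1}\to\gamma^{\min(r+1,s)}_n\cdot P^1_r.$$
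◇

**Example 9** Example 19 of [4] concerns $\neg p_0\wedge\neg q_0\wedge(p_n\vee q_n)\wedge\upsilon_n$, with $\upsilon_{i+1}\to(q_i\vee\neg p_{i+1})\wedge(p_i\vee\neg q_{i+1})\wedge\upsilon_i$ and $\upsilon_0\to\top$. The system obtained there retains $\Delta$-variables. This schema has a closed tableau of degree $0$ with two exploded layers, whose blocking clauses are $Z\vee\neg p_n$ and $Z\vee\neg q_n$ for $Z=p_0\vee q_0$. After simplification we get:
$$\begin{aligned}
\gamma_0&\to(Z\vee\neg p_0)\cdot(Z\vee\neg q_0)\\
\gamma_{n+1}&\to\gamma_n\cdot(q_n\vee\neg p_{n+1})\cdot(Z\vee\neg p_{n+1})\cdot(p_n\vee\neg q_{n+1})\cdot(Z\vee\neg q_{n+1})\\
\rho_n&\to\gamma_n\cdot(p_n\vee q_n)\cdot(Z\vee q_n)\cdot Z\cdot\neg p_0\cdot q_0\cdot\neg q_0\cdot\bot
\end{aligned}$$
♣

**Lemma 10** *If $X$ supports an exit $\alpha$ at $n=i$, and all blocking clauses of its target $L$ at $i$ are available, then $E(\alpha,X)$ proves $X$.*

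PROOF. We show by descending induction on $j$ that $U^L_j(Y)$ proves $Y$ whenever $Y=X\vee\neg w_1\vee\dots\vee\neg w_{j-1}$ with each $w_h\in\psi_h[i]$. For $j=e+1$, the clause $Y$ includes a blocking clause. For $j\le e$, the first clause $\psi_j\vee Y$ is available because $X$ supports $\alpha$. Before the iteration $(w,R)$, the clause $w\vee R\vee Y$ has been listed. The iteration proves $Y\vee\neg w$ and then obtains $R\vee Y$ by resolution, or by weakening if $w=\top$. When the list is exhausted, we have obtained $Y$. ∎

**Theorem 11** *Let $\mathcal T$ be a closed tableau for $\phi$, of size $N$ and degree $d$. Then $\mathfrak S(\mathcal T)$ is a weak refutation system for $\phi$ of arity at most $4d+1$, computable in time polynomial in $N$. Its $k$-th refutation has length $O\big((7N(k+1))^{2d+1}\big)$.*

PROOF. The system is orthogonal. Every recursive call decreases an index and every other call enters a more deeply nested construct, so reductions terminate. Variables only hold list positions or numbers at most $k$.

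Loops over disjunctive atoms are nested to depth at most $2d$, which gives the arity. There are polynomially many loops. Each has $O(s)$ rules of polynomial size, since its body is written only once. This gives the time bound.

Fix $k$. We claim that, for $r+i=k$, the expression $\gamma_i^{\min(r,s)}$ reduces to a weak derivation from $\phi[k]$ containing all blocking clauses at $i$ of all $r$-admissible layers. We use induction on $i$. Let $X$ be such a clause, for a layer $L$. Each $\psi_j[i]\vee X$ is a tautology, and by (1) the conjunctive atoms of $L$ contribute only input clauses. Hence $X$ supports the root of the base segment if $i=0$, and the root of the step segment at $n=i-1$ otherwise. A base segment has no exits. The targets of the exits of the step segment are $(r+1)$-admissible, so their blocking clauses at $i-1$ have already been derived. Lemmas 7 and 10 now give the claim.

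The targets in the initial segment are $0$-admissible, and $\bot$ supports the root. By the same two lemmas, $\rho_k$ reduces to a weak refutation.

Finally, $U^L_1$ produces $O((e+1)M^d)$ clauses, and $e$ is at most the size of the label of the exit. For each of the $k+1$ values of $i$, each segment is translated at most $M^d$ times. The total length is $O(N(k+1)M^{2d})=O(M^{2d+1})$. ∎

For $d=0$ the arity is 1 and the length is $O(N(k+1))$.

Proposition 4 removes weakening from each instance. It can also be removed from the system itself, by the recursive evaluation of computation tables due to Cook [9] (see also Jones [12]). The resulting rules are much less readable, but they denote refutations in exactly the calculus of [4].

**Theorem 12** *From a closed tableau for $\phi$ of size $N$ and degree $d$, one can compute in polynomial time a refutation system for $\phi$ of arity $O(d+1)$ whose $k$-th refutation has length $(N+k)^{O(d+1)}$.*

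PROOF. Let $\omega$ be a word of polynomial length, at least $N$, that codes $\mathcal T$ and $\mathcal R$. Put $c=2|\omega|+2$ and $B=k+c$. By Theorem 11 and Proposition 4, a fixed machine with one one-way infinite tape, started on $\omega$ padded to length $B$, can compute a refutation of $\phi[k]$ and leave it on the tape as follows. For $j<B^{e'}$ and $q,i<B$, cell $jB^2+qB+i$ holds $1$ if the $j$-th clause contains the $q$-th signed propositional symbol with index $i$, and holds $0$ otherwise. The last clause is repeated to fill the table. The machine halts in fewer than $B^e-1$ steps, where $e'$ and $e\ge e'+2$ are fixed multiples of $d+1$.

Represent a number below $B^e$ by a symbol without rules that carries its $e$ digits in base $B$. A digit $a$ is stored as the pair of indices $(a,B-1-a)$. Decrementing a digit sends $(x+1,y)$ to $(x,y+1)$, and sends $(0,y)$ to $(y,0)$ with a borrow. Incrementing is symmetric. Hence predecessor and successor modulo $B^e$ are defined by $O(e)$ rules with $O(e)$ variables each.

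Let $\mathrm{cell}(t,x)$ compute a constant describing cell $x$ at time $t$, including the state if the head is there. For $t=0$, polynomially many patterns on the digits of $x$ distinguish the positions of $\omega$, the padding and the blank cells. For $t\ne0$, distinguished by its first nonzero digit, we use
$$\mathrm{cell}(t,x)\to\mathrm{step}\big(\mathrm{cell}(t-1,x-1)\cdot\mathrm{cell}(t-1,x)\cdot\mathrm{cell}(t-1,x+1)\big).$$
The symbol $\mathrm{step}$ has finitely many ground rules describing the machine, and they leave a halted configuration unchanged.

Three nested counting loops now form the concatenation over $j$ of the disjunctions over $q,i$ of
$$\mathrm{lit}_{q,i}\big(\mathrm{cell}(B^e-1,\ jB^2+qB+i)\big).$$
The symbol $\mathrm{lit}$ returns the corresponding literal if the cell holds $1$, and $\bot$ otherwise. Addresses are formed by juxtaposing digits. The rule for $\rho_n$ starts the loops and passes them the index $n+c-1$, whose value is $B-1$.

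This system is orthogonal, and each recursion decreases a time or a loop counter. It has polynomial size and arity $O(e)$. All values are at most $k+c-1$, and the numeral $c-1$ occurs in the system, so Condition 2 of Definition 5 holds. ∎

## 4 Exactly looping tableaux

We now show that the dependence on the degree disappears if Loop Detection compares labels by equality.

**Definition 13** A closed tableau is *exact* if every exit has the same label as its target. For an exact tableau, $\mathcal L_0$ is the set of targets of the exits of the initial segment, and $\mathcal L_{r+1}$ is the set of targets of the exits of the step segments of the layers in $\mathcal L_r$. The *core* of a layer is the set of its literals and tails. ◇

Throughout this section $\mathcal T$ is exact. All exits are then layers, so by induction the conjunctive symbols of each layer of $\mathcal L_r$ are exactly those of $V_r$.

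The *interface* consists of the atoms $p_n$, $p_0$ and the tails. We treat these and the atoms $p_{n+1}$ as independent Boolean variables. For a clause $C$, let $C^-$ be obtained by deleting $\top$ and the literals of index $n+1$. Let $F_r$ be the set of clauses of the atoms $\upsilon_{n+1}$, $\upsilon\in V_r$. The *residuals* are defined by
$$\mathrm{Res}_0=\{C^-\mid C\text{ is a clause of }\phi\},\qquad \mathrm{Res}_{r+1}=\{(R^+{\downarrow})^-\mid R\in\mathrm{Res}_r\}\cup F_r^-.$$

**Proposition 14** *The sets $\mathrm{Res}_r$ are equal for all $r\ge 2s+2$, and are computable in polynomial time.*

PROOF. Let $R^{(j)}$ result from $j$ applications of $R\mapsto(R^+{\downarrow})^-$, and let $S$ be the set of tail symbols of $R$. For $j\geq1$, the tails of $R^{(j)}$ are given by $\mathrm{next}^j(S)$, and its literals of index $n$ are determined by $\mathrm{next}^{j-1}(S)$. Its literals of index $0$ are those of $R$ together with those contributed by $S,\dots,\mathrm{next}^{j-1}(S)$. So $R^{(j)}$ is constant for $j\ge s+1$.

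The set $\mathrm{Res}_r$ consists of the $R^{(r)}$ with $R\in\mathrm{Res}_0$, and of the $R^{(j)}$ with $R\in F_q^-$ and $q+j=r-1$. The latter depend only on the pair $(\min(q,s),\min(j,s+1))$. For $r\ge2s+2$, the pairs that occur are exactly those whose first component is $s$ or whose second component is $s+1$. This proves the first assertion. The second follows because each step adds at most $|F_r|$ clauses. ∎

Let $<$ be a total order on the members over the interface. We extend it by placing $\top$ and the literals of index $n+1$ last. For a set of clauses $F$ and a valuation $I$, let $\mathrm{first}_<(F,I)$ collect the least true member of each clause of $F$ that has a true member. Thus $\mathrm{first}_<(F^-,I)$ is the part of $\mathrm{first}_<(F,I)$ that lies over the interface.

**Lemma 15** *Let $F$ be the set of clauses at the root of the initial segment or of a step segment.*

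1. *A valuation of the interface that satisfies the core of an exit of the segment extends to a model of $F$.*
2. *If $J\models F$, then $\mathrm{first}_<(F^-,J)$ is the core of an exit of the segment.*

PROOF. For the first point, Purity is applied only at the end of the branch leading to the exit, on a label without complementary literals. Make the erased literals true. Going up the branch, the clauses of each label imply those of its parent.

For the second point, follow the branch that chooses, at each $\vee$-Decomposition, a disjunct containing the least true member of the decomposed clause. All clauses on this branch are true, so it ends at an exit. No rule on the branch changes the interface part of the set of least true members. By exactness the exit is a layer, and there this part is the core. ∎

The key property is that the choice of least true members can be made consistently through any number of segments.

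**Lemma 16** *For every order $<$, if $I$ satisfies the core of a layer of $\mathcal L_r$, then $\mathrm{first}_<(\mathrm{Res}_r,I)$ is the core of a layer of $\mathcal L_r$.*

PROOF. We use induction on $r$, for all orders at once. The case $r=0$ is Lemma 15.

Let $I$ satisfy a core from $\mathcal L_{r+1}$. By Lemma 15, it extends to a model $J$ of the clauses of $L^+$ for some $L\in\mathcal L_r$. Define a valuation of the interface by $I'(a)=J(a^+{\downarrow})$. It satisfies the core of $L$.

For each member $l$ true in $I'$, let $\mu(l)$ be the least member of $l^+{\downarrow}$ that is true in $J$. Choose an order $<'$ such that $l<'l'$ whenever $\mu(l)<\mu(l')$. By induction, $\mathrm{first}_{<'}(\mathrm{Res}_r,I')$ is the core of some $L_*\in\mathcal L_r$. Let $F$ be the set of clauses of $L_*^+$. Since $L_*$ and $L$ have the same conjunctive atoms, $J\models F$.

A clause $R\in\mathrm{Res}_r$ is true in $I'$ exactly when $R^+{\downarrow}$ is true in $J$. In that case the least true member of $R^+{\downarrow}$ is $\mu(l)$, where $l$ is the $<'$-least true member of $R$. Hence
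$$\mathrm{first}_<(F,J)=\mathrm{first}_<\big(\{R^+{\downarrow}\mid R\in\mathrm{Res}_r\}\cup F_r,\ J\big).$$
Taking interface parts gives $\mathrm{first}_<(F^-,J)=\mathrm{first}_<(\mathrm{Res}_{r+1},I)$. We conclude by applying Lemma 15 to the step segment of $L_*$. ∎

The sequence $(\mathcal L_r)$ may have a long period, so we merge its late terms. Put $\mathcal L_\infty=\bigcup_{r\ge2s+2}\mathcal L_r$, $\mathrm{Res}_\infty=\mathrm{Res}_{2s+2}$ and $V_\infty=V_s$. The set $\mathcal L_\infty$ is computed by graph reachability. By Proposition 14, Lemma 16 also holds for $r=\infty$.

**Definition 17** Fix an order on the interface atoms, and order members according to their atoms. For $r\in\mathbb N\cup\{\infty\}$, the tree $D_r$ has partial valuations as nodes and the empty valuation as root. A node $u$ is a *rejecting leaf* if it falsifies a member of every core from $\mathcal L_r$. Otherwise, consider the unassigned atoms occurring in those clauses of $\mathrm{Res}_r$ that have no member true in $u$. If there is none, $u$ is an *accepting leaf*. If there is one, $u$ has two children $u_0,u_1$, which make the least such atom false and true respectively.

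Let $C_u$ be the clause of all literals and tails that $u$ makes false. An *$r$-invariant* is obtained by choosing, for each rejecting leaf $u$, a subclause of $C_u$ that meets every core from $\mathcal L_r$ (for instance $C_u$ itself). ◇

**Lemma 18** *There is an injection $u\mapsto L(u)$ from the accepting leaves of $D_r$ to $\mathcal L_r$ such that $u$ makes the core of $L(u)$ true. The tree $D_r$ has $O(N^2)$ nodes.*

PROOF. An accepting leaf $u$ extends to a valuation $I$ satisfying some core. Let $R\in\mathrm{Res}_r$ be true in $I$. Since $u$ is an accepting leaf, it already makes a member of $R$ true. Consider the first assignment on the branch that does so. At that moment all smaller atoms of $R$ have been assigned, and no other member of $R$ is true. The member concerned is therefore the least true member of $R$ in $I$. Thus $u$ makes all of $\mathrm{first}_<(\mathrm{Res}_r,I)$ true. By Lemma 16 this set is the core of a layer, which we take as $L(u)$.

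Suppose that the branches of two accepting leaves $u,u'$ separate at an atom $a$. Some member $l$ on $a$ occurs in a residual that has no true member at this point. One of the leaves, say $u$, makes $l$ true, and then $l\in L(u)$ by the previous paragraph. The other makes $l$ false, so $l\notin L(u')$. This proves injectivity.

Every inner node has an accepting leaf below it, reached by following an extension that satisfies a core. There are at most $N$ accepting leaves and the depth is at most $3N$, which gives the size. ∎

**Lemma 19** *Let $H$ be an $r$-invariant and $H'$ an $r'$-invariant. Assume that every exit of a step segment of a layer of $\mathcal L_r$ has the label of a layer of $\mathcal L_{r'}$. Let $V$ be the set of conjunctive symbols occurring in $\mathcal L_r$. The following weak derivations, of length $O(N^4)$, are computable in polynomial time:*

1. *$\Lambda^1_r$, which derives all of $H'$ from the clauses of $H^+$ and of the $\upsilon_{n+1}$, $\upsilon\in V$;*
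2. *$\Lambda^0_r$, which derives $\bot$ from the clauses of $H[0]$ and of the $\upsilon_0$, $\upsilon\in V$;*
3. *if $r=0$, a derivation $\Lambda$ of all of $H$ from the clauses of $\phi$.*

PROOF. We use Definition 6 with $E(\beta,Y)=Y$. Fix $C\in H'$, and put $X_u=C_u^+\vee C$ for each node $u$ of $D_r$. Define
$$\Pi(u)=\begin{cases}X_u&\text{if $u$ is rejecting,}\\ \Sigma(\alpha_u,X_u)&\text{if $u$ is accepting,}\\ \Pi(u_0)\cdot\Pi(u_1)\cdot X_u&\text{otherwise,}\end{cases}$$
where $\alpha_u$ is the root of the step segment of $L(u)$. We show by induction that $\Pi(u)$ proves $X_u$, provided that $l^+\vee X_u$ is available for every member $l$ made true by $u$.

If $u$ is rejecting, then $X_u$ includes a clause of $H^+$.

If $u$ is accepting, then $X_u$ supports $\alpha_u$. Every exit $\beta$ of the segment contains a member $l$ of $C$. So if $Y\supseteq X_u$ supports $\beta$, then $l\vee Y=Y$ is available, and Lemma 7 applies.

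If $u$ branches on a propositional atom, the additional clause required for each child is a tautology, and $X_u$ is a resolvent of $X_{u_0}$ and $X_{u_1}$.

If $u$ branches on a tail $\tau_n$, then $u_0$ requires no additional clause, and $\Pi(u_0)$ proves $\tau_{n+1}\vee X_u$. This is the additional clause required for $u_1$, and $X_{u_1}=X_u$.

At the root the proviso is empty and $X_u=C$. By Lemma 18 no segment is used twice, so $C$ is proved with $O(N^2)$ clauses. Concatenating over the $O(N^2)$ clauses of $H'$ gives $\Lambda^1_r$. The same argument with base segments, $n\leftarrow0$ and $C=\bot$ gives $\Lambda^0_r$. For $\Lambda$, concatenate the expressions $\Sigma(\mathrm{root},C)$ for $C\in H$, treating exits as above. ∎

**Theorem 20** *From an exact tableau for $\phi$ of size $N$, one can compute in polynomial time a weak refutation system of arity 1 whose $k$-th refutation has length $O(N^4(k+1))$. Its rules have the form*
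$$\rho_n\to\Lambda\cdot\gamma^0_n,\qquad\gamma^r_0\to\Lambda^0_r,\qquad\gamma^r_{n+1}\to\Lambda^1_r\cdot\gamma^{r'}_n, \tag{2}$$
*where $\Lambda$, $\Lambda^0_r$ and $\Lambda^1_r$ are sequences of clause schemata.*

PROOF. Let $r$ range over $0,1,\dots,2s+1,\infty$, and let $r'$ be the next element of this list, with $\infty'=\infty$. Choose an $r$-invariant $H_r$ for each $r$ and apply Lemma 19.

When the unfolding of $\rho_k$ reaches $\gamma^r_i$, we have $V_r=V_{k-i}$, and by induction the clauses of $H_r[i]$ have been derived. By (1), the other premises of the next block are clauses of $\phi[k]$. The last block contains $\bot$, and there are $k+2$ blocks. ∎

A tableau is *globally looping* [4, Definition 20] if all layers reached after $r_1$ Explosions are closed at once, because their set of labels is the same as after $r_0<r_1$ Explosions. Such a tableau is exact, and $\mathcal L_{r_0}$ and $\mathcal L_{r_1}$ have the same labels.

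**Theorem 21** *For globally looping closed tableaux, Theorem 20 holds without weakening.*

PROOF. We may assume that $r_1\le N+1$: if $\mathcal L_{r_1}$ is empty, take for $r_0$ the first index with $\mathcal L_{r_0}=\emptyset$, and put $r_1=r_0+1$. Use (2) for $r<r_1$, with $r'=r+1$ except that $(r_1-1)'=r_0$. The proof of Theorem 20 still applies. Indeed $V_{r_1}=V_{r_0}$ unless $\mathcal L_{r_0}$ is empty, and in that case its blocks use no clause of $\phi[k]$.

Choose each clause of $H_r$ minimal under inclusion among those that meet every core from $\mathcal L_r$. This can be done by deleting members one at a time. Apply Proposition 4 to every block, with $n$ uninstantiated. The block $\Lambda^1_r$ then derives a subclause $C'$ of each $C\in H_{r'}$. We claim that $C'=C$.

Otherwise, by minimality, $C'$ is disjoint from some core from $\mathcal L_{r+1}$. Since $C'$ is not a tautology, some valuation satisfies this core and falsifies $C'$. By Lemma 15 it extends to a model of the clauses of $L^+$, for some $L\in\mathcal L_r$. Every clause of $H_r$ meets the core of $L$, so this model satisfies all premises of the block. This contradicts the soundness of resolution.

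The same argument applies to $\Lambda$. Thus each block derives exactly the invariant clauses required by the next one. ∎

**Example 22** Let $\phi=\tau_n\wedge\upsilon_n$, with $\tau_{i+1}\to p_{i+1}\vee\tau_i$, $\tau_0\to\bot$, $\upsilon_{i+1}\to\neg p_{i+1}\wedge\upsilon_i$ and $\upsilon_0\to\top$. The only exploded layer has core $\{\tau_n\}$, and the invariant is the clause $\tau_n$. After simplification the system is
$$\rho_n\to\tau_n\cdot\gamma_n,\qquad\gamma_0\to\bot,\qquad\gamma_{n+1}\to\neg p_{n+1}\cdot\tau_n\cdot\gamma_n.$$
The tail is carried as a whole, whereas Section 3 would enumerate its literals. ♣

## 5 A lower bound

### 5.1 The hard clause sets

Fix $d\ge1$ and $m\ge\max(d,2)$. Put $W=3d\lceil\log_2m\rceil$ and $a=2W+1$. We arrange vertices in rows $0,\dots,a$. Row $0$ contains one vertex $o$, and every other row consists of $a$ pairs of vertices. The vertices of row $a$ are *sinks*, and the *colours* are $0,\dots,d-1$. The *successors* of a non-sink are the vertices of the next row. The successors of a sink are the colours.

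We use variables $u^v$ ("$v$ is active"), $f^{v,w}$ ("$v$ points to its successor $w$") and $g^{v,c,h}$ for colours $c$ and $1\le h\le m$. The clause $G^{v,c}=\bigvee_hg^{v,c,h}$ says that $v$ has colour $c$. The set $\mathcal H$ consists of the following clauses:

- (H1) $u^o$ and $G^{o,c}$;
- (H2) $\neg u^v\vee\bigvee_wf^{v,w}$;
- (H3) $\neg u^v\vee\neg f^{v,w}\vee u^w$, for non-sinks $v$;
- (H4) $\neg u^v\vee\neg f^{v,w}\vee\neg g^{v,c,h}\vee G^{w,c}$, for non-sinks $v$;
- (H5) $\neg u^v\vee\neg f^{v,c}\vee\neg g^{v,c,h}$, for sinks $v$.

This is a guarded form of the principle studied in [13, 15], in which each colour is replaced by a disjunction.

**Lemma 23** *Every weak refutation of $\mathcal H$ has at least $m^d/2$ distinct clauses.*

PROOF. Suppose that there is one with fewer clauses. We first apply a random restriction. Declare $o$ *live*, and in each pair choose independently and uniformly one live and one dead vertex. Make $u^v$ true exactly for live $v$. For dead $v$, assign all $f^{v,w}$ and $g^{v,c,h}$ independently and uniformly. For live $v$, make $f^{v,w}$ false when $w$ is a dead vertex. For live $v$ and each colour $c$, keep one uniformly chosen variable $g^{v,c,h}$, call it $g^{v,c}$, and make the others false.

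A clause *mentions* $v$ if it contains an $f$- or $g$-variable with first superscript $v$. Suppose that a clause mentions vertices from at least $W$ pairs. Fix one such literal for each pair. These literals are made true independently, each with probability at least $1/4$. So the clause is left unsatisfied with probability at most $(3/4)^W\le m^{-d}$.

Next, condition on the set of live vertices. Suppose that a clause has negative $g$-literals for at least $d$ different $(v,c)$ with $v$ live. It is left unsatisfied only if all these literals are on kept variables, which has probability at most $m^{-d}$.

By the union bound, some restriction leaves a weak refutation in which every clause mentions at most $W$ vertices, counting $o$, and has fewer than $d$ negative $g$-literals. Its input clauses involve only live vertices, and are
$$g^{o,c},\qquad\bigvee_wf^{v,w},\qquad\neg f^{v,w}\vee\neg g^{v,c}\vee g^{w,c}\ \ (v\text{ not a sink}),\qquad\neg f^{v,c}\vee\neg g^{v,c}\ \ (v\text{ a sink}).$$

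From now on all vertices are live. A *configuration* consists of a partial map $\pi$ from vertices to their successors, injective on non-sinks, and a set of colours $\kappa(v)$ for every vertex, such that:

- $\kappa(o)$ contains all colours;
- $\kappa(\pi(v))=\kappa(v)$ for non-sinks $v\in\mathrm{dom}\,\pi$;
- $\pi(v)\notin\kappa(v)$ for sinks $v\in\mathrm{dom}\,\pi$.

For $v\in\mathrm{dom}\,\pi$, the configuration makes $f^{v,w}$ true iff $\pi(v)=w$, and $g^{v,c}$ true iff $c\in\kappa(v)$. Call a clause *safe* if it is falsified by a configuration in which $\mathrm{dom}\,\pi$ is the set of vertices that it mentions. The empty clause is safe, while input clauses and tautologies are not. Subclauses of safe clauses are safe, by restricting $\pi$. Hence the first safe clause $C$ of the refutation includes a resolvent of two earlier clauses. Let $v$ be the vertex mentioned by the pivot, and take a configuration witnessing that $C$ is safe. If $v\notin\mathrm{dom}\,\pi$, we extend it as follows.

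- Suppose that $v$ is not a sink. The next row has $2W+1$ vertices, so one of them, $w$, is outside the domain and range of $\pi$. Put $\pi(v)=w$ and reset $\kappa(w)$ to $\kappa(v)$.
- Suppose that $v$ is a sink. Its component in the graph of $\pi$ is a path ending at $v$, with at most $W<a$ edges. This path does not contain $o$. Some colour $c$ occurs in no negative $g$-literal of $C$. Remove $c$ from $\kappa$ along the path, and put $\pi(v)=c$.

In each case we have a configuration that falsifies $C$ and assigns the pivot. It therefore falsifies one of the two premises. After restricting $\pi$, it shows that this premise is safe, contrary to the choice of $C$. ∎

### 5.2 Small tableaux

We spread $\mathcal H$ over $K+1$ indices, where $K=ad$, so that each step segment transfers a single colour. For $v$ in row $\ell$, put $t(v,c)=\min(\ell d+c,K)$. We use disjunctive symbols $\tau^{v,c,r}$ for $r\le t(v,c)$ and conjunctive symbols $\upsilon^r$ for $r\le K$. All base rules have right-hand side $\bot$. The inductive rules are
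$$\begin{aligned}
\tau^{v,c,r}_{i+1}&\to\tau^{v,c,r+1}_i\quad(r<t(v,c)),&\qquad\tau^{v,c,t(v,c)}_{i+1}&\to G^{v,c}_{i+1},\\
\upsilon^r_{i+1}&\to\Theta^r\wedge\upsilon^{r+1}_i\quad(r<K),&\upsilon^K_{i+1}&\to\Theta^K.
\end{aligned}$$
Here $\Theta^K$ is the conjunction of (H2) and (H5) for all sinks, with index $i+1$. For $r=\ell d+c<K$, the formula $\Theta^r$ is the conjunction of the following clauses, for all $v$ in row $\ell$, all successors $w$ and all $h$:
$$\begin{array}{ll}
\neg u^v_{i+1}\vee\bigvee_{w'}f^{v,w'}_{i+1}&\text{if }c=0,\\[2pt]
\neg u^v_{i+1}\vee\neg f^{v,w}_{i+1}\vee\neg g^{v,c,h}_{i+1}\vee\tau^{w,c,r+1}_i,&\\[2pt]
\neg u^v_{i+1}\vee u^v_i\quad\text{and}\quad\neg u^v_{i+1}\vee\neg f^{v,w}_{i+1}\vee f^{v,w}_i&\text{if }c<d-1,\\[2pt]
\neg u^v_{i+1}\vee\neg f^{v,w}_{i+1}\vee u^w_i&\text{if }c=d-1.
\end{array}$$
The dependencies between defined symbols are acyclic, so a suitable order exists. Let
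$$\phi^{d,m}=u^o_n\wedge\bigwedge_c\tau^{o,c,0}_n\wedge\upsilon^0_n.$$

**Lemma 24** *The schema $\phi^{d,m}$ has a closed tableau of degree $d$ and size at most $m^{c_0}$, for an absolute constant $c_0$.*

PROOF. The exploded layers will have the following labels, where $v$ is in row $\ell$ and $w$ is a successor of $v$:
$$\begin{array}{ll}
\{u^v_n,\upsilon^r_n\}\cup\{\tau^{v,c',r}_n\mid c'<d\}&\text{for }r=\ell d,\\[2pt]
\{u^v_n,f^{v,w}_n,\upsilon^r_n\}\cup\{\tau^{w,c',r}_n\mid c'<c\}\cup\{\tau^{v,c',r}_n\mid c'\ge c\}&\text{for }r=\ell d+c<K,\ 0<c<d.
\end{array}$$
These labels are pairwise incomparable, and each has $d$ tails. The root decomposes into the one with $r=0$. Every base segment closes by normalising $\upsilon^r_0$. In a step segment, we first normalise all defined atoms and decompose all conjunctions.

Let $r=\ell d+c<K$. If $c=0$, split the first clause of $\Theta^r$ for $v$. This leaves one open branch for each $w$. Then split $G^{v,c}_{n+1}$, which gives one branch for each $h$. Such a branch contains $u^v_{n+1}$, $f^{v,w}_{n+1}$ and $g^{v,c,h}_{n+1}$. Split the at most three further clauses whose negative literals are all complements of these. One branch stays open, and its label includes a label $L'$ of our list for $r+1$. If $L'$ has already been exploded, close the branch by Loop Detection.

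Otherwise we create $L'$. Each remaining disjunction contains a literal $\neg u^{v'}_{n+1}$ with $v'\ne v$, or $\neg f^{v,w'}_{n+1}$ with $w'\ne w$, or $\neg g^{v,c,h'}_{n+1}$ with $h'\ne h$. Decompose these disjunctions along a single branch, always towards such a literal. No complementary pair appears, and Purity then leaves exactly $L'$. By incomparability Loop Detection does not apply to it, so we explode it. All side branches created on the way include $L'$, and we now close them by Loop Detection.

For $r=K$, split (H2) for $v$, then $G^{v,c}_{n+1}$ on the branch of each colour $c$, and then the matching clause (H5). All branches close.

The number of layers and the size of each segment are polynomial in $a$, $d$ and $m$. Since $d\le m$ and $a=O(m\log m)$, the bound follows. ∎

**Theorem 25** *For all $d\ge1$ and $m\ge\max(d,2)$, the schema $\phi^{d,m}$ has a closed tableau of degree $d$ and size $N$, with $\max(m,K+1)\le N\le m^{c_0}$, such that:*

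1. *for $k>K$, every weak refutation of $\phi^{d,m}[k]$ has at least $m^d/2\ge N^{d/c_0}/2$ distinct clauses;*
2. *every weak refutation system $\mathfrak S$ of arity $r$ for $\phi^{d,m}$ satisfies $(|\mathfrak S|+N+1)^{r+1}\ge m^d/2$.*

PROOF. Take the tableau of Lemma 24. The lower bounds on $N$ already hold for the size of $\mathcal R$.

For $k>K$, no base rule is used in computing $\phi^{d,m}[k]$. Erasing all indices maps each of its clauses to a clause of $\mathcal H$ or to a tautology. It therefore maps weak refutations to weak refutations of $\mathcal H$, and Lemma 23 gives the first point.

For the second point, take $k=K+1\le N$, and view each reduct of $\rho_k$ as a concatenation of factors. No left-hand side is a concatenation, so every step takes place inside one factor. A step of $\mathfrak S$ at the root of a factor replaces it by the factors of an instance of a right-hand side. Any other step leaves it a single factor. Hence each clause of the normal form is the normal form of an instance of a subexpression of a right-hand side of $\mathfrak S$. There are at most $|\mathfrak S|$ such subexpressions. By Definition 5, each has at most $(k+|\mathfrak S|+1)^r$ instances that can occur, and each of these has a unique normal form. Comparing with the first point gives the inequality. ∎

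**Corollary 26** *The following hold with or without weakening.*

1. *For every fixed $r$, refutation systems of arity at most $r$ for the schemata $\phi^{d,d}$ have size $2^{N^{\Omega(1)}}$, where $N$ is the size of their tableaux.*
2. *Any translation of closed tableaux into refutation systems of polynomial size requires arity $\Omega(d)$ on some tableaux of degree $d$.*

PROOF. For $m=d\ge2$, Theorem 25 gives $|\mathfrak S|+N+1\ge2^{(d-1)/(r+1)}$ and $d\ge N^{1/c_0}$. This proves the first point. If $|\mathfrak S|\le N^e$ with $e\ge1$, then $|\mathfrak S|+N+1\le m^{ec_0+2}$. Hence $(r+1)(ec_0+2)\ge d-1$, which proves the second. ∎

## 6 Conclusion

For schemata in conjunctive normal form, $\Delta$-variables can always be removed in polynomial time. Among the systems of Definition 5, the worst-case cost is $\Theta(d+1)$ arithmetic variables per rule, where $d$ is the degree of the tableau. The exponent in the length of the refutations is also $\Theta(d+1)$, and the lower bound on length does not depend on how refutations are represented. These costs arise only when tails are combined with loop detection by inclusion. If either feature is absent, a polynomial algorithm yields a system of arity 1 denoting weak refutations of length linear in the parameter.

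We have not determined the best constants in these bounds. Nor have we determined whether weakening can be removed from Theorem 20 for all exact tableaux while keeping arity 1 and polynomial size.
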